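# Linear Programming for Large-Scale Markov Decision Problems without a Covering Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-cost planning in a Markov decision process (MDP) that is too large to enumerate. The aim is to match the best policy whose stationary distribution lies near the span of $d$ features. Abbasi-Yadkori, Bartlett and Malek (2014) achieve this when they are given sampling distributions that cover the whole comparison class. Their running time is polynomial in two coverage constants and in the radius $S$ of the parameter set.

We give an algorithm that needs no covering distribution. It generates its own constraints by walking forward and backward along the transitions of the MDP. The coverage constants disappear and the dependence on $S$ becomes polylogarithmic, so for rational data the algorithm competes with the entire span in polynomial time. The excess loss is linear in the constraint violation, and the number of sampled states scales as $\epsilon^{-2}$. We also prove that access to predecessors cannot be dropped: in the original query model, even with a simulator, the number of queries must grow almost linearly in $S$.

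## 1 Introduction

Approximate linear programming (ALP) reduces an MDP to a linear program with few variables. The program still has a constraint for every state, so an efficient method must sample the constraints. Guarantees then depend on whether the sampling distribution covers the states that good policies visit. Finding those states is itself a planning problem.

This paper shows that, for the dual form of ALP, the planner can construct a suitable distribution from local information alone.

### 1.1 Notation

There are $X$ states and $A$ actions, and $z=(x,a)$ denotes a state-action pair. The loss is $\ell\in[0,1]^{XA}$. The transition matrix $P$ and the matrix $B$ with entries $B_{(x,a),y}=\mathbb I\{x=y\}$ are both $XA\times X$.

Products, absolute values and inequalities of vectors are entrywise, and $u^\pm=\max(\pm u,0)$. A function $g$ of states is extended to pairs by $g(x,a)=g(x)$. We write $\|\cdot\|$ for the Euclidean norm, $\|\theta\|_M^2=\theta^\top M\theta$, and $E_M=\{\theta:\|\theta\|_M\le1\}$.

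### 1.2 The Dual Approximate Linear Program

A vector $u\in\mathbb R^{XA}$ with $\mathbf 1^\top u=1$ is the stationary distribution of a policy exactly when its *violation*
$$V(u)=\|u^-\|_1+\|(P-B)^\top u\|_1$$
is zero. Its average loss is then $\ell^\top u$.

Let $\Phi\in\mathbb R^{XA\times d}$ have rows $\phi_z^\top$ and columns of $\ell_1$ norm at most one, and put $u_\theta=\Phi\theta$. A known stationary distribution can be included as a column. The policy $\pi_\theta$ plays $a$ at $x$ with probability proportional to $u_\theta^+(x,a)$, or uniformly if these numbers all vanish. Its average loss is $\lambda_\theta$. The comparison class, assumed nonempty, is
$$\Theta=\{\theta:\mathbf 1^\top u_\theta=1,\ \|\theta\|\le S\},\qquad S\ge2 .$$

Abbasi-Yadkori et al. (2014) assume that every policy contracts in one step. With $t$ the largest of the resulting mixing times, this reads
$$\|(p-p')^\top P^\pi\|_1\le e^{-1/t}\|p-p'\|_1\quad\text{for all policies $\pi$ and distributions $p,p'$.}\tag{1}$$
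Their algorithm reads entries of $\Phi,\ell,P$ and of the products $P^\top\Phi$, $\mathbf 1^\top\Phi$, $\ell^\top\Phi$. It also receives distributions $q_1,q_2$, whose quality is measured by
$$C_1=\max_z\frac{\|\phi_z\|}{q_1(z)},\qquad C_2=\max_x\frac{\|(P-B)_{:,x}^\top\Phi\|}{q_2(x)} .$$
Their Theorem 1 states that $\epsilon^{-4}$ stochastic subgradient steps give, with high probability,
$$\lambda_{\widehat\theta}\le\min_{\theta\in\Theta}\big(\lambda_\theta+V(u_\theta)/\epsilon+O(\epsilon)\big).\tag{2}$$

The hidden constant is polynomial in $S,C_1,C_2$, among other quantities. Every $\theta\in\Theta$ satisfies $\max_z u_\theta(z)/q_1(z)\le SC_1$. Unless $q_1$ already locates every comparator, $SC_1$ can therefore be of order $X$.

### 1.3 Problem Definition

Abbasi-Yadkori et al. motivate access to $P^\top\Phi$ by systems, such as Tetris, in which the predecessors of a state can be listed. We use such lists directly.

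**Definition 1 (Local access).** In unit time the planner can

- read an entry of $\Phi$, $\ell$ or $P$, or draw a next state from $P_{z,:}$;
- evaluate or sample a distribution $\nu$ on states, called the *anchor*;
- obtain, for a state $y$, a list $\mathrm{Pred}(y)$ of at most $N$ pairs, such that every unlisted pair has $P_{z,y}\le K\nu(y)$. Here $K\ge1$ is known.

Arithmetic has unit cost.

With $K=1$, this covers dynamics with few predecessors per state, together with restarts from $\nu$ at any state-dependent rate. Unlisted transitions are allowed because (1) forces some columns of $P$ to be dense.

The anchor need not cover any policy. We ask only that no policy can remain for long in a set of small $\nu$-measure. Under (1), the average of two rows of $P$ has this property.

### 1.4 Our Contributions

Our main result is an algorithm that, with local access, returns $\widehat\theta$ satisfying
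$$\lambda_{\widehat\theta}\le\min_{\theta\in\Theta}\big(\lambda_\theta+O(\tau)V(u_\theta)\big)+\epsilon .$$
Here $\tau$ is a mixing parameter, equal to $4(t+1)$ under (1). The table compares it with the earlier guarantees.

| | Given distributions | Dependence on $S$ | Violation term | Samples |
|---|---|---|---|---|
| Abbasi-Yadkori et al. (2014) | $q_1,q_2$, at cost $\mathrm{poly}(C_1,C_2)$ | polynomial | $V/\epsilon$ | $\epsilon^{-4}$ |
| Abbasi-Yadkori et al. (2019) | $q_1,q_2$, at cost $\mathrm{poly}(C_1,C_2)$ | polynomial | $\sqrt V$ | $\epsilon^{-4}$ |
| Theorem 1 | anchor only | polylogarithmic | $\tau V$ | $\epsilon^{-2}$ |

The problem posed in 2014 places no bound on $\|\theta\|$, although (2) needs one. Corollary 9 removes the bound for rational data.

The two access models are not nested. We use a simulator and predecessor lists, but not $q_1,q_2$ or the three matrix products. Theorem 10 shows that a change of model is unavoidable: on instances that our algorithm solves in time polynomial in $d$, the original model requires $2^{\Omega(d)}$ queries.

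## 2 Related Work

The strongest earlier result we know for this problem is due to Abbasi-Yadkori, Bartlett, Chen and Malek (2019). They tune the penalty weight and obtain excess loss $O(\sqrt{V(u_\theta)})+O(\epsilon)$. Their method still needs $q_1,q_2$ and is polynomial in $S,C_1,C_2$. Banijamali et al. (2019) dispense with $q_1,q_2$ when every feature is the occupancy measure of a known policy and so can be sampled. Their bound is also polynomial in $S$.

For the primal ALP, de Farias and Van Roy (2004) sample constraints from a distribution that depends on the optimal policy. Lakshminarayanan et al. (2018), Shariff and Szepesvári (2020) and Neu and Okolo (2023) instead rely on a given small set of states or pairs that represents all the others. Huang et al. (2023) construct an exploratory distribution from density features. They require a low-rank transition matrix and do not claim computational efficiency.

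Several of our tools are borrowed.

- The ellipsoid update is a damped form of the iteration for $\ell_1$ Lewis weights (Cohen and Peng, 2015), analyzed by the usual volume argument. Refining a distribution with its own samples appears in Cohen et al. (2015) and Herremans and Adcock (2025).
- The walk is of personalized PageRank type (Andersen et al., 2006). Backward moves that compensate for inexact weights go back to Sinclair and Jerrum (1989).
- Lemma 3 is the standard Poisson-equation argument. Together with the classical exact-penalty idea, it accounts for the linear dependence on $V$.
- Lemma 5 uses Kac's moment method (Fitzsimmons and Pitman, 1999).
- The lower bound combines a combination lock with random state names, as in generic-group lower bounds (Shoup, 1997).

The main difficulty is that our walk need not mix, even when every policy does. We show that its density is nevertheless almost correct wherever a nearly stationary vector in the span has mass.

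## 3 A Reduction to a Reversible Random Walk

Write $P=Q+R$, where $Q_{z,y}=P_{z,y}\,\mathbb I\{z\in\mathrm{Pred}(y)\}$. For a positive definite matrix $M$, define
$$\rho(z)=\|\phi_z\|_{M^{-1}},\qquad D(x)=\nu(x)+\sum_a\rho(x,a)+\sum_z\rho(z)Q_{z,x}.\tag{3}$$
Then $|u_\theta|\le\rho$ for all $\theta\in E_M$.

An *excursion* starts at $x\sim\nu$ and repeats the following step. With probability $\alpha/(1+\alpha)$ it stops. Otherwise it records a *visit* to $x$ and picks one term of the sum defining $D(x)$, with probability proportional to its size.

- If the term is $\nu(x)$, it stops.
- If the term is $\rho(x,a)$, it draws $y\sim P_{(x,a),:}$. It moves to $y$ if $(x,a)\in\mathrm{Pred}(y)$, and otherwise stays at $x$.
- If the term is $\rho(z)Q_{z,x}$, it moves to the state of $z$.

The *weight vector* of a batch of $n$ independent excursions assigns to $x$ the number of visits to $x$ divided by $nD(x)$.

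The algorithm has two stages. The first shrinks $E_M$ until excursions are short. It uses the matrices
$$\Sigma_x=\frac1{D(x)}\Big(\frac{\nu(x)}dM+\sum_{z:\rho(z)>0}(B+Q)_{z,x}\frac{\phi_z\phi_z^\top}{\rho(z)}\Big),$$
which satisfy $\operatorname{tr}(M^{-1}\Sigma_x)=1$.

The second stage minimizes a penalized loss on the visited states. For $m\in\mathbb R^{XA}$, define the residual
$$r_\theta[m]=B^\top u_\theta^-+\big|(Q-B)^\top u_\theta+R^\top m\big| .$$
The entries of $r_\theta[u_\theta]$ sum to $V(u_\theta)$. We cannot compute the unlisted inflow $R^\top u_\theta$, so we substitute an estimate. Given weight vectors $\widehat w,\widetilde w$, let $\widehat m_\theta=\widehat wu_\theta$ and
$$\widehat c(\theta)=\ell^\top\widehat m_\theta+|1-\mathbf 1^\top\widehat m_\theta|+16\tau\,\widetilde w^\top r_\theta[\widehat m_\theta].\tag{4}$$
This function is convex, and it involves only visited states and their listed predecessors.

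With $C_0$ a sufficiently large absolute constant, the parameters are
$$\Lambda=65d,\qquad \xi=\frac\epsilon{200\tau},\qquad \beta=\log\frac{30dS^3\Lambda}\xi,\qquad \alpha=\frac\xi{\tau K\Lambda^2\beta},\qquad \Gamma=C_0\,d\log\frac{dK\tau\beta}{\epsilon\delta},$$
$$k_0=\lceil4d\log S\rceil,\qquad n_0=\Big\lceil\frac{12\Gamma}\alpha\Big\rceil,\qquad n=\Big\lceil\frac{2^{11}K^3\tau\Lambda\Gamma}{\alpha\xi}\Big\rceil .$$

> **Figure 1: The Excursion Method for Markov Decision Processes**
>
> 1. Set $M=I/S^2$.
> 2. Repeat at most $k_0$ times:
>    - Run $n_0$ excursions, interrupting them once they have made $32dn_0$ visits in total.
>    - If they end with fewer visits, go to step 3.
>    - Otherwise, with $x_1,x_2,\dots$ the visits, set $M\leftarrow\frac1{d+1}\big(dM+\frac1{8n_0}\sum_i\Sigma_{x_i}\big)$.
> 3. Run two independent batches of $n$ excursions, with weight vectors $\widehat w$ and $\widetilde w$.
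> 4. Return a point $\widehat\theta$ that minimizes $\widehat c$ over $E_M$ to within $\tau\xi$.
>
> If step 2 runs out of rounds, or a batch in step 3 exceeds $2\Lambda n$ visits, return $\widehat\theta=0$.

### 3.1 Analysis

We first state the assumption and the theorem. The proof then has three parts. Lemmas 3 and 4 concern nearly stationary vectors. Lemmas 5 and 6 show that the walk represents such vectors faithfully. Lemmas 7 and 8 control the two stages of the algorithm.

**Assumption A (Mixing and escape).** A number $\tau\ge2$ is known such that, for every $\theta\in\mathbb R^d$ and $\pi=\pi_\theta$:

- (a) the Poisson equation $\lambda_\theta\mathbf 1+h=\ell^\pi+P^\pi h$ has a solution with $\|h\|_\infty\le\tau$;
- (b) if $\nu(U)\le1/\tau$, then from any state in $U$ the policy $\pi$ leaves $U$ within expected time $\tau$.

**Theorem 1.** *Suppose that local access is available and Assumption A holds. Let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, the method of Figure 1 returns $\widehat\theta$ with*
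$$\lambda_{\widehat\theta}\le\min_{\theta\in\Theta}\big(\ell^\top u_\theta+201\tau V(u_\theta)\big)+\epsilon\le\min_{\theta\in\Theta}\big(\lambda_\theta+204\tau V(u_\theta)\big)+\epsilon.\tag{5}$$
*It makes $\widetilde O(d^5K^4\tau^4/\epsilon^2)$ visits, where $\widetilde O$ hides a polynomial in $\log(dK\tau S/(\epsilon\delta))$. Its running time is polynomial in this number, $A$ and $N$, and does not depend on $X$.*

The next result shows that Assumption A follows from (1), and also from two other common conditions.

**Proposition 2.** *Assumption A holds with $\tau=4(t+1)$ in each of these cases.*

1. *Condition (1) holds, and $\nu$ is the average of any two rows of $P$ that belong to different states.*
2. *Every policy satisfies $\|(p-p')^\top(P^\pi)^t\|_1\le\frac12\|p-p'\|_1$ for all distributions $p,p'$, and $\nu$ is the stationary state distribution of some policy $\pi_0$.*
3. *Every policy reaches a state $x_0$ from every state within expected time $t$, and $\nu$ is the point mass at $x_0$.*

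*Proof.* In the first two cases, $h=\sum_{j\ge0}((P^\pi)^j\ell^\pi-\lambda_\theta\mathbf 1)$ solves the Poisson equation. It is bounded by $t+1$ and $2t$, respectively. Now let $\nu(U)\le1/\tau$.

In case 1, put $\kappa=1-e^{-1/t}\ge1/(t+1)$. By (1), rows of $P$ belonging to different states are within total variation distance $1-\kappa$. Every row thus gives $U$ probability at most $2\nu(U)+1-\kappa\le1-\kappa/2$. The expected exit time is at most $2/\kappa$.

In case 2, let $\pi'$ follow $\pi$ on $U$ and $\pi_0$ elsewhere. Started from $\nu$, the policy $\pi_0$ avoids $U$ at times $0,\dots,t$ with probability at least $3/4$, and hence so does $\pi'$. By mixing, $\pi'$ started anywhere is outside $U$ at time $t$ with probability at least $1/4$. Its expected exit time, which equals that of $\pi$, is at most $4t$.

In case 3, $x_0\notin U$, which gives (b). For (a), let $h(x)$ be the expected sum of $\ell-\lambda_\theta$ until $x_0$ is reached. ∎

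If one distribution satisfies Assumption A and another satisfies the bound in Definition 1, their average satisfies both, with $\tau$ and $K$ doubled.

Multiplying $u_\theta$ by a nonnegative function of the state does not change its action probabilities. The next two lemmas apply to all such multiples.

**Lemma 3.** *If $m=su_\theta$ for a state function $s\ge0$, then $|\ell^\top m-\lambda_\theta\mathbf 1^\top m|\le3\tau V(m)$.*

*Proof.* We have $m^+(x,a)=(B^\top m^+)(x)\,\pi_\theta(a|x)$. The Poisson equation therefore gives
$$|(\ell-\lambda_\theta\mathbf 1)^\top m^+|=|h^\top(B-P)^\top m^+|\le\tau\big(\|(P-B)^\top m\|_1+2\|m^-\|_1\big).$$
Add $|(\ell-\lambda_\theta\mathbf 1)^\top m^-|\le\|m^-\|_1$. ∎

We measure the variation of a state function $g$ along the listed transitions by
$$\Delta(u,g)=\sum_{z,y}|u(z)|\,Q_{z,y}\,|g(z)-g(y)| .$$
Directly from the definitions,
$$\|Q^\top(gu)-g\,Q^\top u\|_1\le\Delta(u,g),\qquad |R^\top u|\le K\|u\|_1\,\nu.\tag{6}$$

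The following inequality is of Hardy type. It says that a function which is small on the anchor, and varies little along a nearly stationary flow, is small on that flow.

**Lemma 4.** *If $m=su_\theta$ and $s,g\ge0$ are state functions, then*
$$\|gm\|_1\le2\tau\|g\|_\infty V(m)+\tau\Delta(m,g)+2\tau K\|m\|_1\,\nu^\top g .$$

*Proof.* Let $g'=(g-\tau\nu^\top g)^+$ and $U=\{g'>0\}$. Markov's inequality gives $\nu(U)\le1/\tau$. Let $T$ be the expected exit time from $U$ under $\pi_\theta$, with $T=0$ off $U$. Then $0\le T\le\tau$, and $T-P^{\pi_\theta}T=1$ on $U$.

The vector $p=g'm^+$ is supported on $U$ and has action probabilities $\pi_\theta$. Hence
$$\|p\|_1=T^\top(B-P)^\top p\le T^\top(B-Q)^\top p\le(Tg')^\top(B-Q)^\top m^++\tau\Delta(m,g).$$
The last step uses (6) and $\Delta(m^+,g')\le\Delta(m,g)$. Next,
$$(B-Q)^\top m^+\le B^\top m^-+(B-P)^\top m+R^\top m .$$
With (6), this yields
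$$\|g'm^+\|_1\le\tau\|g\|_\infty V(m)+\tau K\|m\|_1\nu^\top g+\tau\Delta(m,g).$$
Finally, add $\|g'm^-\|_1\le\|g\|_\infty V(m)$ and $\|(g-g')m\|_1\le\tau\|m\|_1\nu^\top g$. ∎

We turn to the walk for a fixed $M$. Let $L$ be the graph Laplacian defined by
$$f^\top Lg=\sum_{z,y}\rho(z)Q_{z,y}\,(f(z)-f(y))(g(z)-g(y)).$$
States with $D(x)=0$ are never visited and meet no edge of positive weight. On the other states put
$$G=\big(L+\operatorname{diag}(\nu+\alpha D)\big)^{-1},$$
and extend $G$ by zero. Define $w=G\nu$ and $v=\mathbf 1-w$.

**Lemma 5.** *The matrix $G$ is entrywise nonnegative, $GD\le\mathbf 1/\alpha$, and*
$$0\le w\le1,\qquad Lw=\nu v-\alpha Dw,\qquad \nu^\top v=\alpha\,w^\top D.\tag{7}$$
*Let $\widehat w$ be the weight vector of $n'$ excursions. Fix $f$ with $|f|\le D$, and put $\sigma(f)=(w|f|)^\top G|f|\le w^\top|f|/\alpha$. With probability at least $1-2e^{-\Gamma}$,*
$$|(\widehat w-w)^\top f|\le\sqrt{\frac{8\sigma(f)\Gamma}{n'}}+\frac{2\Gamma}{\alpha n'}\le\frac12w^\top|f|+\frac{6\Gamma}{\alpha n'}.\tag{8}$$

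*Proof.* Work on $\{D>0\}$, and let $W$ be the substochastic matrix of the move that follows a visit. For $y\ne x$ we have $D(x)W_{x,y}=-L_{x,y}$, and row $x$ of $W$ sums to $1-\nu(x)/D(x)$. So $\operatorname{diag}(D)(I-W)=L+\operatorname{diag}(\nu)$. Starting from $x$, the expected number of visits to $y$ is therefore
$$\sum_{j\ge0}(1+\alpha)^{-j-1}(W^j)_{x,y}=G_{x,y}D(y).$$
This shows that $G\ge0$ and $\mathbb E\widehat w=w$. Since $L\mathbf 1=0$, we have $\mathbf 1=w+\alpha GD$, which bounds both $w$ and $GD$. The formula for $Lw$ restates $w=G\nu$. Summing it over states gives the last identity in (7).

Let $Y$ be the sum of $f/D$ over the visits of one excursion, so that $\mathbb EY=w^\top f$. Given a visit to $x$, the expected sum of $|f|/D$ over that visit and all later ones is $(1+\alpha)(G|f|)(x)\le2/\alpha$. Bound $|Y|^j$ by $j!$ times the sum of products of $|f|/D$ over nondecreasing $j$-tuples of visit times. Conditioning successively from the last time backward gives
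$$\mathbb E|Y|^j\le j!\,(2/\alpha)^{j-2}\cdot2\sigma(f),\qquad j\ge2 .$$

We now use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). It states that if independent variables satisfy $\sum_i\mathbb E|Y_i|^j\le\frac{j!}2ab^{j-2}$ for all $j\ge2$, then their sum is within $\sqrt{2a\Gamma}+b\Gamma$ of its mean with probability at least $1-2e^{-\Gamma}$. Taking $a=4n'\sigma(f)$ and $b=2/\alpha$ proves the first inequality in (8). The second follows from the AM-GM inequality. ∎

Thus the samples estimate $wu_\theta$ rather than $u_\theta$, and $w$ is unknown. The next lemma shows that this does no harm once the expected number $w^\top D$ of visits per excursion is small.

**Lemma 6.** *Let $M$ be a matrix reached in step 2, and suppose $w^\top D\le\Lambda$. For $\theta\in E_M$, write $u=u_\theta$ and $m=wu$. Then:*

- *(a) $\|vm\|_1\le3\tau(V(m)+\xi)$;*
- *(b) $\frac34V(m)-\xi\le w^\top r_\theta[m]\le\frac54V(m)+\xi$;*
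- *(c) if $\|u\|_1\le2$, then $V(m)\le6V(u)+3\xi$ and $\|u-m\|_1\le4\tau(V(u)+\xi)$.*

*Proof.* We have $\|m\|_1\le w^\top D\le\Lambda$. By (7),
$$K\Lambda\,\nu^\top v\le K\alpha\Lambda^2\le\xi/\tau\le\xi/2.\tag{9}$$
Put $\Delta=\Delta(u,w)$. Since $\Delta(m,v)\le\Delta$, Lemma 4 gives
$$\|vm\|_1\le2\tau V(m)+\tau\Delta+2\xi.\tag{10}$$

The main step is a bound on $\Delta$. After at most $k_0$ updates, $M\succeq e^{-k_0/d}S^{-2}I\succeq e^{-1}S^{-6}I$. Since $\sum_z\|\phi_z\|\le d$, it follows that $1\le\|D\|_1\le5dS^3$.

Let $\eta=\xi/\Lambda$ and $\psi(s)=\log\frac s{1+\eta-s}$. On $(0,1]$ we have $-\log(2/s)\le\psi(s)\le\log(1/\eta)$. On each connected component of the graph of $L$, the function $w$ is either positive or identically zero. Components of the second kind contribute nothing to $\Delta$, and we omit them. We use (7) and the inequality $s\log(2/s)\le s\log(2\|D\|_1)+1/\|D\|_1$ to get
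$$\psi(w)^\top Lw=\psi(w)^\top(\nu v-\alpha Dw)\le\alpha\Lambda\Big(\log\frac1\eta+\log(2\|D\|_1)+1\Big)\le\alpha\Lambda\beta\le\frac\xi{64\tau}.$$

We have $1/\psi'(s)\le s(1+\eta-s)$, and the right side is $2$-Lipschitz on $[0,1]$. For $a,b\in(0,1]$, the mean value theorem gives
$$(a-b)^2\le(a-b)(\psi(a)-\psi(b))\cdot\big(a(1+\eta-a)+2|a-b|\big).$$
Take $a=w(z)$ and $b=w(y)$, and apply the Cauchy-Schwarz inequality with weights $|u(z)|Q_{z,y}\le\rho(z)Q_{z,y}$. Together with (10), this gives
$$\Delta^2\le\frac\xi{64\tau}\big(\|vm\|_1+\xi+2\Delta\big)\le\frac\xi{32}\big(V(m)+\Delta+\xi\big).$$
By AM-GM, $\Delta\le(V(m)+\Delta+\xi)/8+\xi/16$. Hence
$$\Delta\le(V(m)+\xi)/4.\tag{11}$$
Substituting (11) into (10) proves (a).

For (b), let $\zeta=Q^\top m-wQ^\top u$, so that $\|\zeta\|_1\le\Delta$. Then
$$(P-B)^\top m=w\big((Q-B)^\top u+R^\top m\big)+\zeta+vR^\top m .$$
Also $m^-=wu^-$. By (6) and (9), $|V(m)-w^\top r_\theta[m]|\le\Delta+\xi/2$. Now apply (11).

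For (c), use instead the decomposition
$$(P-B)^\top m=w(P-B)^\top u+\zeta+vR^\top u-R^\top(vu).$$
Both $(P-B)^\top m$ and $(P-B)^\top u$ sum to zero, so each has $\ell_1$ norm twice that of its positive part. The positive parts of the four terms on the right have norms at most $\frac12\|(P-B)^\top u\|_1$, $\Delta$, $\xi/2$ and $\|u^-\|_1$. Therefore $V(m)\le3V(u)+2\Delta+\xi$, and (11) gives the first claim. Lemma 4, applied to $u$ and $v$, then gives
$$\|u-m\|_1\le2\tau V(u)+\tau\Delta+2\xi\le4\tau(V(u)+\xi).\qquad∎$$

We next show that the first stage makes excursions short without losing the comparator.

**Lemma 7.** *Fix $\theta_*$ with $\|\theta_*\|\le S$ and $\|u_{\theta_*}\|_1\le2$. With probability at least $1-2k_0(d+2)e^{-\Gamma}$, the algorithm reaches step 3 with $\theta_*\in E_M$ and $w^\top D\le\Lambda$.*

*Proof.* We maintain that $E_M$ contains $\theta_*$ and the $d$ standard basis vectors. This holds initially. For each of these vectors $\theta$, let $f_\theta=\nu+(B+Q)^\top|u_\theta|$. While $\theta\in E_M$, we have
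$$f_\theta\le D,\qquad w^\top f_\theta\le5,\qquad \theta^\top\Sigma_x\theta\le f_\theta(x)/D(x).$$
In each round, condition on the past and let $\widehat w$ be the weight vector of the uninterrupted batch. Apply (8) to these $d+1$ functions and to $D$, noting that $6\Gamma/(\alpha n_0)\le1/2$. Assume that all these bounds hold.

Then $\widehat w^\top f_\theta\le8$. An updated matrix $M'$ thus has $\theta^\top M'\theta\le1$, which preserves the invariant. In particular, its diagonal entries are at most one, and so $\det M'\le1$.

For positive semidefinite $F$ we have $\det(I+F)\ge1+\operatorname{tr}F$. Each update therefore satisfies
$$\frac{\det M'}{\det M}\ge\Big(\frac d{d+1}\Big)^d\Big(1+\frac{32dn_0}{8dn_0}\Big)\ge\frac5e>e^{1/2}.$$
The initial determinant is $S^{-2d}$, so fewer than $k_0$ updates can occur. In the round without an update, $\widehat w^\top D<32d$. By (8), $w^\top D\le64d+1\le\Lambda$. ∎

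An excursion can have length of order $1/\alpha$, which would suggest a large variance. Lemma 4 shows that the variance is large only in proportion to the violation. This is the source of the $\epsilon^{-2}$ rate.

**Lemma 8.** *In the setting of Lemma 6, fix $\chi\in[-1,1]^{XA}$, and let $\widehat w$ come from $n$ excursions. With probability at least $1-4e^{-\Gamma}$,*
$$|\chi^\top(\widehat wu-m)|\le\frac{V(m)+\xi}{16K}.$$

*Proof.* The left side is $|(\widehat w-w)^\top f|$ for $f=B^\top(\chi u)$. Split $f=vf+wf$. By Lemma 6(a),
$$\sigma(vf)\le\|vm\|_1/\alpha\le3\tau(V(m)+\xi)/\alpha .$$

For the other part, let $g=GB^\top|m|$ and $s=\|gm\|_1$. Then $0\le g\le1/\alpha$ and $\sigma(wf)\le s$. By the definition of $G$,
$$s=g^\top Lg+(\nu+\alpha D)^\top g^2 .$$
The Cauchy-Schwarz inequality gives $\Delta(m,g)\le\sqrt{\Lambda s}$ and $\nu^\top g\le\sqrt s$. By Lemma 4, $s\le2\tau V(m)/\alpha+3\tau K\Lambda\sqrt s$. Hence
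$$s\le\frac{4\tau V(m)}\alpha+9(\tau K\Lambda)^2\le\frac{9\tau K(V(m)+\xi)}\alpha .$$

Apply the first inequality of (8) to both parts. The total error is at most
$$2\sqrt{\frac{72\tau K(V(m)+\xi)\Gamma}{\alpha n}}+\frac{4\Gamma}{\alpha n}.$$
The claim follows because $\Gamma/(\alpha n)\le\xi/(2^{17}K^3\tau)$. ∎

**Proof of Theorem 1.** The second inequality in (5) follows from Lemma 3. Let $\theta_*$ attain the first minimum, and write $u_*=u_{\theta_*}$ and $V_*=V(u_*)$. If $V_*>1/2$, that minimum exceeds one by Lemma 3, and there is nothing to prove. Otherwise $\|u_*\|_1=1+2\|u_*^-\|_1\le2$. Condition on a first stage that satisfies the conclusion of Lemma 7.

Write $m_\theta=wu_\theta$ and
$$c(\theta)=\ell^\top m_\theta+|1-\mathbf 1^\top m_\theta|+3\tau V(m_\theta).$$
Since $\lambda_\theta\in[0,1]$, Lemma 3 gives $\lambda_\theta\le c(\theta)$ for every $\theta$.

*The good event.* Let $\mathcal N$ consist of $\theta_*$ and a net of $E_M$ of radius $\xi/(140K\Lambda)$ in $\|\cdot\|_M$. We may take $|\mathcal N|\le1+(420K\Lambda/\xi)^d$. We require the following.

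1. The bounds $\widehat w^\top D\le2\Lambda$, $\widetilde w^\top D\le2\Lambda$ and $\widetilde w^\top\nu\le2$ hold. These follow from (8).
2. For each $\theta\in\mathcal N$, the vector $r=r_\theta[m_\theta]$ satisfies $|(\widetilde w-w)^\top r|\le\frac12w^\top r+\xi$. This is (8) for $r/(K\Lambda)$, which is at most $D$ by (6).
3. For each $\theta\in\mathcal N$, the bound of Lemma 8 holds for $\chi=\ell$, for $\chi=\mathbf 1$, and for $\chi=R_{:,y}/(K\nu(y))$ whenever $\widetilde w(y)\nu(y)>0$. Here we condition on $\widetilde w$, which is independent of $\widehat w$.

Including the first stage, the failure probability is at most
$$\big(2k_0(d+2)+6+|\mathcal N|(8\Lambda n+10)\big)e^{-\Gamma}\le\Gamma e^{-\Gamma}(dK\tau\beta/\epsilon)^{O(d)} .$$
This is at most $\delta$ when $C_0$ is large enough.

*Accuracy on the net.* Fix $\theta\in\mathcal N$ and write $m=m_\theta$. The column $R_{:,y}$ vanishes when $\nu(y)=0$. So items 1 and 3 give
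$$\big|\widetilde w^\top(r_\theta[\widehat m_\theta]-r_\theta[m])\big|\le\widetilde w^\top|R^\top(\widehat m_\theta-m)|\le(V(m)+\xi)/8 .$$
Combining this with item 2 and Lemma 6(b), we obtain
$$\tfrac14V(m)-2\xi\le\widetilde w^\top r_\theta[\widehat m_\theta]\le2V(m)+3\xi.\tag{12}$$
By item 3, the first two terms of $\widehat c(\theta)$ differ from those of $c(\theta)$ by at most $(V(m)+\xi)/8$ in total. The lower bound in (12) thus gives $c\le\widehat c+33\tau\xi$ on $\mathcal N$.

*Extension to the ellipsoid.* For $\|\theta-\theta'\|_M=s$ we have $|u_\theta-u_{\theta'}|\le s\rho$. Hence
$$\|m_\theta-m_{\theta'}\|_1\le\Lambda s,\qquad \|\widehat m_\theta-\widehat m_{\theta'}\|_1\le2\Lambda s,\qquad |r_\theta[\widehat m_\theta]-r_{\theta'}[\widehat m_{\theta'}]|\le(2D+2K\Lambda\nu)s .$$
So $c$ is $10\tau\Lambda$-Lipschitz and $\widehat c$ is $130\tau K\Lambda$-Lipschitz in $\|\cdot\|_M$. It follows that
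$$\lambda_\theta\le\widehat c(\theta)+34\tau\xi\qquad\text{for all }\theta\in E_M.\tag{13}$$

*The comparator.* Let $m=m_{\theta_*}$. The upper bound in (12) and Lemma 6(c) give
$$\widehat c(\theta_*)\le\ell^\top u_*+2\|u_*-m\|_1+\frac{V(m)+\xi}8+16\tau\big(2V(m)+3\xi\big)\le\ell^\top u_*+201\tau V_*+153\tau\xi .$$
Since $\theta_*\in E_M$, we have $\widehat c(\widehat\theta)\le\widehat c(\theta_*)+\tau\xi$. With (13), this proves (5), because $188\tau\xi\le\epsilon$.

*Cost.* The number of visits is $O(dn_0k_0+\Lambda n)=\widetilde O(d^5K^4\tau^4/\epsilon^2)$. Each visit costs $\mathrm{poly}(d,A,N)$ operations. Forming (4) takes $A$ further entries of $P$ for each pair of visited states. Step 4 takes $O((K\Lambda/\xi)^2)$ projected subgradient steps in the coordinates $M^{1/2}\theta$. ∎

Because $S$ enters only through its logarithm, we can make it large enough to impose no restriction.

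**Corollary 9.** *Suppose also that the entries of $\Phi$, $(P-B)^\top\Phi$ and $\mathbf 1^\top\Phi$ are ratios of $b$-bit integers. Then (5) can be achieved with the minima taken over all $\theta\in\mathbb R^d$ satisfying $\mathbf 1^\top u_\theta=1$, in time polynomial in $d,b,A,N,K,\tau,1/\epsilon$ and $\log(1/\delta)$.*

*Proof.* By Lemma 3, $\ell^\top u_\theta+201\tau V(u_\theta)$ is nonnegative on this hyperplane. It is linear on each of the finitely many polyhedra obtained by fixing the signs of $u_\theta$ and $(P-B)^\top u_\theta$. Its minimum is therefore attained on a minimal face of one of them. Such a face is the solution set of at most $d$ linear equations with $b$-bit rational coefficients. By Cramer's rule it contains a point of norm $2^{O(d^2b)}$. Take this value as $S$. ∎

We finish by comparing (5) with (2). If $\epsilon\le1/(204\tau)$, then $204\tau V\le V/\epsilon$. Otherwise an additive error of $204\tau\epsilon$ is trivial. So (5) implies a bound of the form (2) whose hidden constant is $O(\tau)$. It also implies the $\sqrt V$ bound of 2019, since $\min(1,s)\le\sqrt s$. One additional requirement is that our algorithm takes as input a bound $\tau$ valid for all the policies $\pi_\theta$, which the earlier algorithms do not.

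## 4 Planning without Predecessors

We now show that Theorem 1 has no counterpart in the original model. A *standard query* reads an entry of $\Phi$, $\ell$, $P$, $P^\top\Phi$, $\mathbf 1^\top\Phi$, $\ell^\top\Phi$, $q_1$, $q_2$ or $\nu$, or draws a sample from $q_1$, $q_2$, $\nu$ or a row of $P$.

**Theorem 10.** *For every $k\ge4$ there is a family of instances with $A=2$, $d=2k+1$, $S=2$ and $C_1,C_2\le2^{k+1}d$, with the following properties.*

1. *Each instance satisfies (1) with $t=2k$, and has a point $\theta_*\in\Theta$ with $V(u_{\theta_*})=0$.*
2. *Each satisfies Assumption A with $\tau=4k$, and admits local access with $N=7$ and $K=1$.*
3. *For every randomized algorithm that makes at most $2^k/8$ standard queries, there is an instance on which its output satisfies $\lambda_{\widehat\theta}>\lambda_{\theta_*}+1/8$ with probability greater than $1/2$.*

Dividing $\Phi$ by $2^{k+1}d$ gives $C_1,C_2\le1$ and $S=2^{k+2}d$. So $\Omega(S/\log S)$ standard queries are necessary even when the coverage constants are at most one. On the same instances, Theorem 1 reaches accuracy $1/8$ in time polynomial in $\log S$.

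*Proof.* The instance hides a string $\omega\in\{0,1\}^k$. Let $\gamma=1-1/(2k)$, let $J$ be a large integer, and put $Z=2^{k+1}J$.

*Dynamics.* Each level $j=0,\dots,k$ has $Z$ states $(b,s,i)\in\{0,1\}\times\{0,1\}^k\times\{1,\dots,J\}$. At level $j<k$, action $a$ leads to the state $(b',s\oplus ae_{j+1},i)$ of level $j+1$. Here $b'=b$ if $a=\omega_{j+1}$, and $b'=0$ otherwise. States of level $k$ lead to themselves. Each state $y$ of positive level also has a *twin*, which leads to $y$ under both actions.

These $dZ$ *active* states follow the rules above with probability $\gamma$. Otherwise they restart from $\nu$, the uniform distribution on level 0. All remaining states are *idle* and restart at once. The loss is zero at level-$k$ states with $b=1$, and one elsewhere.

The level-0 states receive the names $1,\dots,Z$ in uniformly random order. Independently, the other active states receive distinct uniformly random names in $\{Z+1,\dots,X\}$.

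The restarts give (1) and Assumption A with the stated constants. Apart from restarts, a state has at most three predecessor pairs in the previous level, two at its twin, and two at itself. This proves property 2.

*Features.* Let $p_j$ be the uniform distribution on level $j$. For $j<k$, the vector $\psi_{j,a}$ has value $1/Z$ at each pair $(x,a)$ with $x$ in level $j$. If $a\ne\omega_{j+1}$, it also has value $(2b-1)/Z$ at action 0 of the twin of each state $(b,s,i)$ of level $j+1$. The vector $\psi_k$ has value $1/Z$ at action 0 of each level-$k$ state. The columns of $\Phi$ are these vectors divided by two.

The twins exactly cancel the effect of a wrong action:
$$P^\top\psi_{j,a}=\gamma p_{j+1}+(1-\gamma)\nu\quad(a=0,1),\qquad P^\top\psi_k=\gamma p_k+(1-\gamma)\nu .$$
Every $\psi$ sums to one, $\ell^\top\psi_{j,a}=1$, and $\ell^\top\psi_k=1/2$. None of these expressions involves $\omega$. The vector
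$$u_{\theta_*}=\sum_{j<k}(1-\gamma)\gamma^j\psi_{j,\omega_{j+1}}+\gamma^k\psi_k$$
is a stationary distribution, and $\|\theta_*\|\le2$. This proves property 1.

Let $q_2$ draw from $\nu$ with probability $1-2^{-k}$, and uniformly from the active states otherwise. Let $q_1$ add a uniform action. Rows of $\Phi$ and of $(P-B)^\top\Phi$ vanish at idle states, and have norms at most $1/(2Z)$ and $2/Z$, respectively. This gives the bounds on $C_1$ and $C_2$.

*A good output nearly identifies $\omega$.* The policy $\pi_\theta$ uses one action distribution $\pi_j$ throughout level $j-1$, and $\pi_j$ depends only on $\theta$. Thus
$$\lambda_\theta=1-\tfrac12\gamma^k\prod_{j=1}^k\pi_j(\omega_j).$$
Since $\gamma^k\ge1/2$, excess loss at most $1/8$ requires the product to be at least $1/2$. For a given $\theta$, at most two strings satisfy this.

*Queries do not reveal $\omega$.* Draw $\omega$ uniformly, fix the algorithm's internal randomness, and let $T=2^k/8$. Consider a modified experiment in which every query to an entry of $\ell$ returns one. Whenever a level-0 state occurs in a query or an answer, we also reveal the names of all its descendants, indexed by action strings. These descendants form a complete binary tree, and trees with different indices $i$ are disjoint.

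Let $\mathcal G$ be the event that

- the level-0 states encountered have distinct indices;
- no query names an unrevealed active state outside level 0; and
- every sample from $q_1$ or $q_2$ comes from the $\nu$ component.

Until one of these conditions fails, each new level-0 state is uniform among those not yet seen. Likewise, the unrevealed active names outside level 0 are uniform among the unseen names above $Z$. Taking $J$ and then $X$ large therefore gives $\Pr(\mathcal G^c)\le T2^{-k}+1/16$.

On $\mathcal G$, every entry that is read is determined by the revealed trees, in a way that does not involve $\omega$. Consider the probability of a given transcript jointly with $\mathcal G$. It is the product of the sampling probabilities and the probability of a naming event. That event says that the given roots have distinct indices, their descendants receive the given names, and the other queried names are idle. For every $\omega$ the descendants are distinct states, so neither factor depends on $\omega$.

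A transcript determines a list of at most $T+2$ strings: those of the leaves whose loss was queried, and those for which the output is good. Hence the probability that $\mathcal G$ holds and $\omega$ is on the list is at most $(T+2)2^{-k}$.

If $\mathcal G$ holds and $\omega$ is not on the list, the true and modified experiments coincide and the algorithm fails. Its success probability is thus at most $(2T+2)2^{-k}+1/16<1/2$. Averaging over instances gives property 3. ∎

## 5 Conclusions

With local access to the transitions, the dual ALP can be solved without a covering distribution, and at a cost polylogarithmic in the radius of the comparison class. In the original query model, such a cost is impossible.

We have not optimized the exponents of $d$, $K$ and $\tau$. Two questions remain open: whether the dependence on $\log S$ can be removed for real-valued data, and whether an anchor that can be sampled but not evaluated is enough.
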